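\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\eps}{\varepsilon}

\title{Mean Intersection over Union can be approximated\\ within $1-1/e$, and no better}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how close a polynomial-time predictor can come to the Bayes-optimal mean Intersection over Union (IoU) when every pixel must receive exactly one class. The answer is a fraction $1-1/e$. A convex loss of polynomial dimension and a polynomial-time decoder reach $1-1/e-\eps$, under any dependence between the labels. Reaching $1-1/e+\eps$ is NP-hard. The same threshold holds for the Dice score and all F-measures. The algorithm uses a convexity related to the two second differences with which \cite{KE} showed that the IoU is neither submodular nor supermodular.
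\end{abstract}

\noindent\textbf{Keywords:} Intersection over Union $\cdot$ Bayes-optimal prediction $\cdot$ Surrogate loss $\cdot$ Hardness of approximation

\section{Definitions}

We first define the score of one class, then the score of a whole prediction. We write $[m]=\{1,\dots,m\}$. The number of pixels $m$ and the number of classes $K$ are both part of the input.

\begin{definition}
Fix rational numbers $\alpha,\beta\in(0,1]$ such that $\gamma=\alpha+\beta-1\ge0$. For $A,Y\subseteq[m]$, not both empty, let $T_Y(A)=|A\cap Y|/D_Y(A)$, where
\[
D_Y(A)=|A\cap Y|+\alpha|A\setminus Y|+\beta|Y\setminus A|=\alpha|A|+\beta|Y|-\gamma|A\cap Y|.
\]
The value $T_\emptyset(\emptyset)$ is fixed to either $0$ or $1$.
\end{definition}

The IoU is the case $\alpha=\beta=1$. The F-measures are the cases $\alpha+\beta=1$, and the Dice score is $\alpha=\beta=1/2$. We always have
\begin{equation}\label{eq:den}
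D_Y(A)\ge\max(\alpha|A|,\beta|Y|).
\end{equation}

\begin{definition}
A label map $y$ and a prediction $h$ are elements of $[K]^m$. Let $Y_k$ and $A_k$ be the sets of pixels of class $k$ in $y$ and in $h$. Let $w_k(y)\ge0$ be rational weights, computable in polynomial time, with $\sum_kw_k(y)\le1$. For a distribution $p$ on label maps,
\[
M_y(h)=\sum_{k=1}^Kw_k(y)\,T_{Y_k}(A_k),\qquad M_p(h)=\E_{y\sim p}M_y(h),\qquad \OPT(p)=\max_hM_p(h).
\]
The weights are \emph{standard} if they all equal $1/K$ whenever every class appears in $y$.
\end{definition}

Averaging over all classes and averaging over the classes present in $y$ are both standard. With the IoU, they give the usual per-image mean IoU. The distribution $p$ stands for the law of the labels given the image, so $\OPT(p)$ is the Bayes score. Randomized algorithms may toss coins with rational biases.

\section{The context around this problem}

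Most of the theory concerns one class at a time. The expected F-measure can be maximized exactly by trying every size of the predicted set \cite{W}. For the IoU the problem is NP-hard, and there is an approximation scheme for minimizing the expectation of $1-\mathrm{IoU}$ \cite{CKPV}. Exactly calibrated convex losses need exponential dimension \cite{Z}. The same article gives a polynomial-time rule with regret at most $3-2\sqrt2$, and asks for efficient decoders with arbitrarily small regret. The Lov\'asz hinge, a common surrogate, is inconsistent \cite{FFN}.

In semantic segmentation the classes compete for the pixels. Nowozin \cite{N} optimizes an approximation of the mean IoU built from the marginal probabilities. Dai and Li \cite{DL} obtain consistent rules for independent pixels when the predicted classes may overlap. Wang and Dai \cite{WD} note that forbidding overlaps creates a nonlinear assignment problem that this method does not solve, and they treat it greedily. This leaves a basic question: which fraction of the Bayes score can be guaranteed in polynomial time? We know of no earlier constant guarantee. Section~\ref{sec:marg} shows that rules based on marginals cannot have one.

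If the score of a class were monotone and submodular, the algorithm for submodular welfare would give $1-1/e$ \cite{V}. Kerdoncuff and Emonet \cite{KE} showed that the IoU is not submodular in the predicted set. The IoU loss is submodular in the set of mispredictions \cite{BBRY}, but that set depends on $Y$, so this gives no submodularity after averaging over $Y$.

The computation of \cite{KE} is related to our proofs. With $t$ true positives and $f$ false positives, the IoU is $I=t/(|Y|+f)$. The two inequalities of \cite{KE} are the discrete forms of $\partial_f^2I>0$ and $\partial_t\partial_fI<0$, for $t>0$. When a false positive is exchanged for a true positive, they act in the same direction:
\[
(\partial_t-\partial_f)^2I=\partial_f^2I-2\,\partial_t\partial_fI>0.
\]
So the IoU is convex among predictions of a given size, and its tangents are lower bounds. The algorithm uses these bounds. The second inequality alone says that false positives reduce the worth of true positives. In the hardness proof, a similar effect makes a class choose between objects of very different sizes.

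\begin{theorem}\label{th:alg}
Fix $\eps\in(0,1)$. There are a map $\theta:[K]^m\to\mathbb{Q}^d$, with $d=K(1+m^{\lceil8/\eps\rceil+2})$, and a randomized decoder $\Dec:\mathbb{R}^d\to[K]^m$ such that, for every $p$ and every $u\in\mathbb{R}^d$,
\[
\E\,M_p(\Dec(u))\ge(1-1/e-\eps)\,\OPT(p)-2\sqrt{m+K}\,\|u-\E_{y\sim p}\theta(y)\|_2 .
\]
Both run in polynomial time on rational inputs. If $K\le2/\eps$, the decoder is deterministic and the factor improves to $1-\eps$.
\end{theorem}

When $p$ is given as a list of label maps, we can take $u=\E_p\theta(y)$ and the last term vanishes.

\begin{theorem}\label{th:hard}
Assume standard weights. For every $\eps\in(0,1/e)$ there are constants $N$ and $c>0$ for which the following problem is NP-hard. Given $N$ label maps, each containing every class, and the uniform distribution $p$ on them, distinguish $\OPT(p)\ge c$ from $\OPT(p)\le(1-1/e+\eps)c$.
\end{theorem}

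The same threshold governs learning.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Let an image $X$ and its label map $y$ have any joint law, with Bayes score $M^*$. If a predictor $\varphi$ has excess risk $\mathcal{E}$ over the best measurable predictor for the convex loss $\|\varphi(X)-\theta(y)\|_2^2$, then
\[
\E\,M_y(\Dec(\varphi(X)))\ge(1-1/e-\eps)M^*-2\sqrt{(m+K)\mathcal{E}}.
\]
\item[(b)] For fixed $\eps,\eta>0$, an expected score of at least $(1-1/e-\eps)\OPT(p)-\eta$ can be reached in polynomial time from independent samples of any $p$.
\item[(c)] Assume standard weights. If, for some $\eps>0$ and every fixed $\eta>0$, this can be done with the factor $1-1/e+\eps$, then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{corollary}

Part (c) applies to every loss function and every learner, since the image may be constant. With $K=2$ and weights $(1,0)$, Theorem~\ref{th:alg} also gives a decoder of the kind requested in \cite{Z}, although in a larger dimension than the surrogates of that article.

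These are worst-case results. The dimension $d$ is large and the constant $c$ is small. The hard distributions have dependent pixels, and we do not determine the threshold for independent ones.

Several tools are borrowed. Conditioning on the size comes from \cite{W}, guessing a small sample of the solution from \cite{AKK}, and regressing the coefficients of a linearized score from \cite{RAT}. The rounding is the one used for fractionally subadditive welfare \cite{DS,F09,FV}. That theory assumes an exact demand oracle, which for the expected IoU would solve the NP-hard problem of \cite{CKPV}. The hardness proof starts from Feige's coverage instances \cite{F98}, and uses a cyclic shift in the manner of the hardness proofs for submodular welfare \cite{KLMM,FV}. The new steps are the tangent bound with relative error (Property~\ref{pr:tan}) and the encoding of choices by sizes (Section~\ref{sec:scales}). For the F-measures the tangents are exact, so their algorithm is essentially a combination of the tools above.

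\section{Proof of the approximability of the mean IoU}

We prove Theorem~\ref{th:alg}. We replace the score by linear lower bounds, optimize them, and then settle the conflicts between classes. Let $r=\lceil8/\eps\rceil$.

\subsection{Two properties of the score}

A \emph{mode} is a tuple $\mu=(s,x_1,\dots,x_r)\in[m]^{r+1}$, and $s=s(\mu)$ is its size. For a set $Y$ and a pixel $x$, let
\[
\nu=\alpha s+\beta|Y|,\qquad
\tau=\min\Big(|Y|,\ \frac sr\sum_{i=1}^r\mathbf{1}[x_i\in Y]\Big),\qquad
c_{\mu,x}(Y)=\frac{\nu\,\mathbf{1}[x\in Y]-\gamma\tau^2/s}{(\nu-\gamma\tau)^2}.
\]
Since $\tau\le\min(s,|Y|)$, we have $\nu\ge(1+\gamma)\tau$. Since $\gamma\le\alpha\le1$, it follows that
\begin{equation}\label{eq:nu}
\nu-\gamma\tau\ge\frac{\nu}{1+\gamma}\ge\frac\nu2>0,\qquad \gamma s\le\nu,\qquad |c_{\mu,x}(Y)|\le\frac4\nu\le\frac4\alpha .
\end{equation}

\begin{property}\label{pr:tan}
Let $|A|=s\ge1$ and $Y\subseteq[m]$. For every mode $\mu$ of size $s$,
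\[
\sum_{x\in A}c_{\mu,x}(Y)\le T_Y(A).
\]
If $x_1,\dots,x_r$ are independent and uniform in $A$, the expectation of the left side is at least $(1-4/r)\,T_Y(A)$.
\end{property}

Let $t=|A\cap Y|$. The difference $G$ between the right side and the left side is
\begin{align}
G&=\frac{t}{\nu-\gamma t}-\frac{\nu t-\gamma\tau^2}{(\nu-\gamma\tau)^2}\\
&=\frac{t(\nu-\gamma\tau)^2-(\nu t-\gamma\tau^2)(\nu-\gamma t)}{(\nu-\gamma t)(\nu-\gamma\tau)^2}\\
&=\frac{\gamma\nu\,(t-\tau)^2}{(\nu-\gamma t)(\nu-\gamma\tau)^2}\ \ge0.
\end{align}
For random $x_i$, the estimate $\frac sr\sum_i\mathbf{1}[x_i\in Y]$ has mean $t$ and variance at most $st/r$. Truncating it at $|Y|\ge t$ does not move it away from $t$, so $\E(t-\tau)^2\le st/r$. By \eqref{eq:nu},
\[
\E\,G\le\frac{4\gamma}{\nu(\nu-\gamma t)}\cdot\frac{st}{r}=\frac4r\cdot\frac{\gamma s}{\nu}\,T_Y(A)\le\frac4r\,T_Y(A).
\]
This proves Property~\ref{pr:tan}. The error is relative, and the law of the mode does not depend on $Y$. The bound can therefore be averaged over any distribution of $Y$.

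\begin{property}\label{pr:sub}
Let $\rho\in[0,1]$, and let $A$ be a random subset of a fixed set $S$ that contains each element of $S$ with probability at least $\rho$. Then $\E\,T_Y(A)\ge\rho\,T_Y(S)$.
\end{property}

This is clear if $S=\emptyset$ or $T_Y(S)=0$. Otherwise $Y\neq\emptyset$. Adding a pixel to a set increases $D_Y$ by $\alpha$ or by $1-\beta$, so $D_Y(A)\le D_Y(S)$. Hence $T_Y(A)\ge|A\cap Y|/D_Y(S)$, and we take expectations.

\subsection{The linear program}

The vector $\theta(y)$ has the $d$ coordinates
\[
\theta_{k,0}(y)=w_k(y)\,T_{Y_k}(\emptyset),\qquad \theta_{k,\mu,x}(y)=w_k(y)\,c_{\mu,x}(Y_k).
\]
Let $\bar\theta=\E_p\theta(y)$ and $F_k(A)=\E_p[w_k(y)T_{Y_k}(A)]\ge0$, so that $M_p(h)=\sum_kF_k(A_k)$. Then $F_k(\emptyset)=\bar\theta_{k,0}$, and Property~\ref{pr:tan} gives
\begin{equation}\label{eq:minor}
F_k(A)\ge\sum_{x\in A}\bar\theta_{k,\mu,x}\qquad\text{whenever }|A|=s(\mu).
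\end{equation}

For $z\in\mathbb{R}^d$, write $\lambda_{k,\mu}=\sum_xz_{k,\mu,x}/s(\mu)$. Let $Z$ be the polytope of the vectors $z\ge0$ such that, for all $k$, $\mu$ and $x$,
\[
z_{k,\mu,x}\le\lambda_{k,\mu},\qquad z_{k,0}+\sum_\mu\lambda_{k,\mu}=1,\qquad\sum_{k,\mu}z_{k,\mu,x}\le1 .
\]
The coordinates of $z\in Z$ lie in $[0,1]$ and sum to at most $m+K$. Therefore
\[
|\langle u-\bar\theta,z\rangle|\le\Delta:=\sqrt{m+K}\,\|u-\bar\theta\|_2 .
\]

Take a prediction $h$, and a mode $\mu_k$ of size $|A_k|$ for each nonempty class. They define a \emph{pure} point $z\in Z$: put $z_{k,\mu_k,x}=1$ for $x\in A_k$, put $z_{k,0}=1$ if $A_k=\emptyset$, and put $0$ elsewhere. By \eqref{eq:minor}, $M_p(h)\ge\langle\bar\theta,z\rangle$.

Now let $h$ be optimal and draw its modes as in Property~\ref{pr:tan}. The expectation of $\langle\bar\theta,z\rangle$ is at least $(1-4/r)\OPT(p)$. So some pure point $z^*$ has $\langle\bar\theta,z^*\rangle\ge(1-\eps/2)\OPT(p)$. Every $z\in Z$ with $\langle u,z\rangle\ge\langle u,z^*\rangle$ then satisfies
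\begin{equation}\label{eq:lp}
\langle\bar\theta,z\rangle\ge\langle u,z^*\rangle-\Delta\ge(1-\eps/2)\OPT(p)-2\Delta .
\end{equation}

\subsection{The decoder}

\paragraph{The case $K\le2/\eps$.}
We enumerate the at most $(1+m^{r+1})^K$ ways to declare each class empty or to give it a mode, with sizes summing to $m$. For each of them, maximizing $\langle u,z\rangle$ over the corresponding pure points is a maximum-weight perfect matching problem, in which class $k$ offers $s(\mu_k)$ places to the pixels. We return the prediction of the best pure point found. By \eqref{eq:lp}, its score is at least $(1-\eps/2)\OPT(p)-2\Delta$.

\paragraph{The case $K>2/\eps$.}
We use the fair contention resolution rule of Feige and Vondr\'ak \cite{FV}. Suppose that players request an item independently, with probabilities $q_k$ of sum $P>0$. Their randomized polynomial-time rule sees only the $q_k$ and the set of requests, and gives the item to one requester. Conditionally on requesting, each player receives it with probability $(1-\prod_k(1-q_k))/P$. For $P\le1$, this is at least $(1-e^{-P})/P\ge1-1/e$.

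The decoder has four steps.
\begin{enumerate}
\item Find $z\in Z$ maximizing $\langle u,z\rangle$.
\item Draw a set $S_k$ independently for each class $k$. With probability $z_{k,0}$ it is empty. With probability $\lambda_{k,\mu}$ the class chooses the mode $\mu$. It then draws a set of exactly $s(\mu)$ pixels that contains each $x$ with probability $z_{k,\mu,x}/\lambda_{k,\mu}$.
\item Let class $k$ request the pixels of $S_k$, and apply the rule to each pixel with fresh randomness. Let $B_k\subseteq S_k$ be the pixels that class $k$ receives.
\item Give all remaining pixels to one class, chosen uniformly and independently.
\end{enumerate}
The draw in step 2 is systematic sampling. Cut $[0,s(\mu))$ into half-open intervals of lengths $z_{k,\mu,x}/\lambda_{k,\mu}\le1$. Choose $\zeta$ uniformly in $[0,1)$, and keep the pixels whose interval meets $\zeta+\mathbb{Z}$.

By \eqref{eq:minor}, $\sum_k\E F_k(S_k)\ge\langle\bar\theta,z\rangle$. Class $k$ requests $x$ with probability $\sum_\mu z_{k,\mu,x}$, and these probabilities sum to at most $1$. The other requests are independent of $S_k$. So, conditionally on the whole set $S_k$, each of its pixels is in $B_k$ with probability at least $1-1/e$, and Property~\ref{pr:sub} applies. In step 4 the class is not chosen with probability $1-1/K$, and otherwise its score is nonnegative. Together with \eqref{eq:lp}, this gives
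\begin{align}
\E\,M_p(\Dec(u))&\ge(1-1/K)\sum_k\E F_k(B_k)\\
&\ge(1-\eps/2)(1-1/e)\sum_k\E F_k(S_k)\\
&\ge(1-\eps/2)(1-1/e)\big((1-\eps/2)\OPT(p)-2\Delta\big)\\
&\ge(1-1/e-\eps)\OPT(p)-2\Delta .
\end{align}
This proves Theorem~\ref{th:alg}: \emph{every fraction below $1-1/e$ is reached in polynomial time}.

For Corollary~\ref{cor}(a), the excess risk is $\mathcal{E}=\E\|\varphi(X)-\E[\theta(y)\mid X]\|_2^2$. We apply the theorem conditionally on $X$ and use Jensen's inequality. For (b), let $u$ be the mean of $\theta$ over $n$ samples. By \eqref{eq:nu}, $\E\|u-\bar\theta\|_2^2\le16d/(\alpha^2n)$, so $n\ge64(m+K)d/(\alpha\eta)^2$ is enough.

\section{Proof of the non-approximability beyond $1-1/e$}

We prove Theorem~\ref{th:hard}. Fix a rational $\delta\in(0,\eps/10]$. A constant is a number that depends only on $\delta$, $\alpha$ and $\beta$.

\subsection{A hard coverage problem}

We use the hardness of Label Cover. It follows from parallel repetition \cite{R} applied to the regular 3SAT instances of \cite{F98}. For every $\xi>0$ there are integers $g,b,d_V,d_W$ for which the following problem is NP-hard. The input is a bipartite graph on $V\cup W$, with degree $d_V$ on $V$ and degree $d_W$ on $W$, and a map $\pi_{vw}:\mathbb{Z}_g\to[b]$ for each edge. A labelling $\ell$ satisfies the edge $vw$ if $\pi_{vw}(\ell(v))=\ell(w)$. One must distinguish the case where some labelling satisfies all edges from the case where none satisfies more than a fraction $\xi$. By taking disjoint copies, we may assume that $n=|V|$ exceeds any given constant.

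The next property is a form of Feige's theorem on maximum coverage \cite{F98}. We include its standard proof because we need the precise form.

\begin{property}\label{pr:cov}
There are constants $g,\sigma,\chi$ for which the following problem is NP-hard, even when $n=|V|$ is required to exceed a given constant. The input is a family $(S_{v,\ell})_{v\in V,\,\ell\in\mathbb{Z}_g}$ of subsets of size $\sigma$ of a set $U$ of size $\sigma n$. The family is divided into $\chi$ batches, each made of pairwise disjoint sets. One must distinguish two cases.
\begin{description}
\item[Yes.] For some labels $\ell(v)$, the sets $S_{v,\ell(v)}$ partition $U$.
\item[No.] For every $t\ge0$, any $tn$ members of the family cover at most $(1-e^{-t}+\delta)|U|$ elements.
\end{description}
\end{property}

Choose integers $q$ and $B$ with $q\ge1+3/\delta$ and $(1-1/q)^B\le\delta/3$. Take Label Cover with $\xi=\delta/(3q^2B^2)$. Let $U$ be the set of tuples $(w,v_1,\dots,v_q,\omega)$, where $w\in W$, the $v_i$ are neighbours of $w$, possibly repeated, and $\omega$ is a map from $[b]$ to $[q]$. Such a tuple belongs to $S_{v,\ell}$ if, for some $i$,
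\[
v_i=v\quad\text{and}\quad\omega(\pi_{vw}(\ell))=i.
\]
An element of $S_{v,\ell}$ is specified by a neighbour $w$ of $v$, by $\omega$, which determines $i$, and by the $q-1$ other vertices. So every set has size $\sigma=d_Vq^bd_W^{q-1}$, and $|U|=|W|d_W^qq^b=\sigma n$. An element lies in at most $qg$ sets, so a set meets fewer than $\chi=\sigma qg$ others. Greedy colouring gives the batches, some of which may be empty.

If $\ell$ satisfies all edges, a tuple belongs to $S_{v,\ell(v)}$ exactly when $v=v_{\omega(\ell(w))}$. This gives the Yes case.

Suppose now that no labelling satisfies more than a fraction $\xi$ of the edges. Describe $tn$ members of the family by lists $L_v\subseteq\mathbb{Z}_g$, and draw a uniform element of $U$. Each $v_i$ is uniform in $V$, so $J=\sum_i|L_{v_i}|$ has mean $qt$. Say that two positions $i\ne j$ \emph{collide} if $|L_{v_i}|,|L_{v_j}|\le B$ and the sets $\pi_{v_iw}(L_{v_i})$ and $\pi_{v_jw}(L_{v_j})$ meet.

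Label each $v$ by a random element of $L_v$. Label each $w$ by the projection of a fresh random element of the list of a random neighbour. Use an arbitrary label when a list is empty. A random edge is then satisfied with probability at least $B^{-2}$ times the probability that two given positions collide. By a union bound, some collision occurs with probability at most $q^2B^2\xi=\delta/3$.

Fix $(w,v_1,\dots,v_q)$. If $J\le B$ and there is no collision, the projected lists are pairwise disjoint. The tuple is uncovered when, for each $i$, the map $\omega$ avoids the value $i$ on the $i$-th projected list. This has probability at least $(1-1/q)^J$. If instead $J>B$, then $(1-1/q)^J\le\delta/3$. We obtain in turn
\begin{align}
\Pr(\text{uncovered})&\ge\E(1-1/q)^J-2\delta/3\\
&\ge(1-1/q)^{qt}-2\delta/3\\
&\ge e^{-t}e^{-t/(q-1)}-2\delta/3\\
&\ge e^{-t}-\frac{te^{-t}}{q-1}-2\delta/3\ \ge\ e^{-t}-\delta .
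\end{align}
The second line is Jensen's inequality, and the third uses $(1-1/q)^{q-1}\ge1/e$. This proves Property~\ref{pr:cov}.

\subsection{Encoding the choices by sizes}\label{sec:scales}

Take an instance of Property~\ref{pr:cov} and define the constants
\[
\Lambda=\Big\lceil\frac1{\beta\delta}\Big\rceil,\qquad
R=\Big\lceil\frac{2\beta\Lambda}{\alpha\delta}\Big\rceil,\qquad
H=gR,\qquad N=g\chi R,\qquad Q=\frac R{\beta\Lambda},\qquad c=(1-\delta)^2\frac QN .
\]
Thus $\beta\Lambda\ge1/\delta$ and $2/\alpha\le\delta Q$. We assume $n$ large enough that $gn\ge1/\delta$ and $N\le\delta Qgn$.

The classes are the pairs $k=(v,a)\in V\times\mathbb{Z}_g$, called ordinary, and one background class. So $K=gn+1$. There are $g$ \emph{scales} $j\in\{0,\dots,g-1\}$, which we also view as elements of $\mathbb{Z}_g$. For each scale we create the pixels $\{j\}\times U\times[H^{2j}]$. The \emph{core} of the class $k=(v,a)$ at scale $j$ is
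\[
C_{k,j}=\{j\}\times S_{v,a+j}\times[H^{2j}],\qquad\text{of size }\sigma_j=\sigma H^{2j}.
\]

For each scale $j$ and each batch we create $R$ label maps, which makes $N$ in total. In each such map, an ordinary class $k=(v,a)$ receives:
\begin{itemize}
\item a \emph{private block} of $\Lambda\sigma_j$ new pixels, created for this class and this map only;
\item its core $C_{k,j}$, if $S_{v,a+j}$ is in the batch.
\end{itemize}
All other pixels are background in this map.

At a given scale, distinct classes use distinct members of the family, and the members of a batch are disjoint. So each pixel has exactly one label. Every class appears in every map, since the background contains the private blocks of the other maps. All weights are therefore $1/K$. The number of pixels is $O(n)$.

Let $\Gamma_k(A)$ be the sum of $T_{Y_k}(A)$ over the $N$ maps. The background contributes between $0$ and $N$ to $KN\,M_p(h)$. With sums over the ordinary classes,
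\begin{equation}\label{eq:total}
\sum_k\Gamma_k(A_k)\le KN\,M_p(h)\le\sum_k\Gamma_k(A_k)+N .
\end{equation}

\subsection{The Yes case}

Give the class $k=(v,a)$ its core at scale $j=\ell(v)-a$, and give the remaining pixels to the background. This core is built on $S_{v,\ell(v)}$. Two classes that use the same scale have different vertices $v$, so their cores are disjoint.

In each of the $R$ maps where class $k$ owns this core, its score is
\[
\frac{\sigma_j}{\sigma_j+\beta\Lambda\sigma_j}=\frac1{1+\beta\Lambda}\ge\frac{1-\delta}{\beta\Lambda}.
\]
So $\Gamma_k(A_k)\ge(1-\delta)Q$, and \eqref{eq:total} gives
\[
\OPT(p)\ge\frac{gn}{gn+1}\,(1-\delta)\frac QN\ge c.
\]

\subsection{The No case}

Let $h$ be any prediction, and let $k$ be an ordinary class with $A=A_k\ne\emptyset$. Its private blocks are disjoint, and it owns each of its cores in exactly $R$ maps. We split each numerator into its private part and its core part, and apply \eqref{eq:den}:
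\[
\Gamma_k(A)\le\frac{|A|}{\alpha|A|}+R\sum_{j=0}^{g-1}\frac{|A\cap C_{k,j}|}{\max(\alpha|A|,\ \beta\Lambda\sigma_j)} .
\]
If $|A|\ge H\sigma_j$, the false positives make the $j$-th fraction at most $1/(\alpha H)$. If $|A|\le\sigma_j/H$, this fraction is at most $1/(\beta\Lambda H)\le1/(\alpha H)$.

The intervals $(\sigma_j/H,\,H\sigma_j)$ are disjoint, so at most one of them contains $|A|$. Call its index $j(k)$. Put $j(k)=0$ if there is none or if $A_k=\emptyset$. Since $gR/H=1$ and $2/\alpha\le\delta Q$,
\begin{equation}\label{eq:one}
\Gamma_k(A_k)\le\frac2\alpha+Q\,\frac{|A_k\cap C_{k,j(k)}|}{\sigma_{j(k)}}
\le Q\left(\delta+\frac{|A_k\cap C_{k,j(k)}|}{\sigma_{j(k)}}\right).
\end{equation}
This also holds for $A_k=\emptyset$, where $\Gamma_k(A_k)=0$. Up to the error $\delta Q$, each class thus scores at one scale only.

Let $t_jn$ be the number of ordinary classes with $j(k)=j$, so that $\sum_jt_j=g$. The sets $A_k$ are disjoint, and Property~\ref{pr:cov} gives
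\[
\sum_{k:\,j(k)=j}\frac{|A_k\cap C_{k,j}|}{\sigma_j}
\le\frac1\sigma\Big|\bigcup_{k=(v,a):\,j(k)=j}S_{v,a+j}\Big|
\le n(1-e^{-t_j}+\delta).
\]
We combine this with \eqref{eq:total}, \eqref{eq:one} and the concavity of $1-e^{-t}$:
\begin{align}
KN\,M_p(h)&\le\delta Qgn+Qn\sum_j(1-e^{-t_j}+\delta)+N\\
&\le Qgn\,(1-1/e+2\delta)+N\\
&\le Qgn\,(1-1/e+3\delta).
\end{align}
Since $gn\le K$ and $\delta\le\eps/10$,
\[
\OPT(p)\le\frac{1-1/e+3\delta}{(1-\delta)^2}\,c\le(1-1/e+\eps)\,c .
\]
This proves Theorem~\ref{th:hard}: \emph{every fraction above $1-1/e$ is NP-hard to reach}.

For Corollary~\ref{cor}(c), we may assume $\eps<1/e$. Take the instances of Theorem~\ref{th:hard} for $\eps/3$, and let $\eta=\eps c/3$. We can sample from $p$ and compute $M_p(h)$ exactly. In the Yes case, the learner has expected score at least $(1-1/e+2\eps/3)c$. Scores lie in $[0,1]$, so its score exceeds $(1-1/e+\eps/2)c$ with probability at least $\eps c/6$. In the No case, no score exceeds $(1-1/e+\eps/3)c$. A constant number of runs therefore decides an NP-hard problem with one-sided error.

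\section{Explanation of the failure of marginal rules}\label{sec:marg}

The usual argmax rule and the decoders of \cite{N,DL,WD} see only the marginal probabilities $\Pr(y(x)=k)$. The next property shows why Theorem~\ref{th:alg} needs other statistics.

\begin{property}
Assume standard weights. For every integer $g\ge2$ and every randomized rule that sees only the marginals, there is a distribution $p$, with $K=g^2+1$ and $m=g^3+g^6$, on which the expected score of the rule is at most
\[
\frac{1+2/\alpha+1/\beta}{g}\,\OPT(p).
\]
\end{property}

Each of $g^2$ ordinary classes has its own $g$ candidate pixels, and its own $g^2$ blocks of $g^2$ pixels. One candidate of each class is secret. To generate $Y_k$, draw a uniform candidate $x$. If $x$ is the secret, let $Y_k=\{x\}$. Otherwise let $Y_k$ consist of $x$ and a uniform block. The remaining pixels are background.

The marginals do not depend on the secrets, and every class always appears. Predicting its secret gives an ordinary class the score $1$ with probability $1/g$. Hence $\OPT(p)\ge g/K$.

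Now choose the secrets uniformly at random. The prediction of the rule is independent of them, so we fix it and consider an ordinary class with $A=A_k\ne\emptyset$. We bound three contributions to its expected score with \eqref{eq:den}.
\begin{itemize}
\item The event that $x$ is the secret contributes at most $\frac1g\cdot\frac{|A|}{g}\cdot\frac1{\alpha|A|}=\frac1{\alpha g^2}$.
\item Outside this event, the pixel $x$ contributes at most $\frac1{\beta g^2}$.
\item The block contributes at most $\frac{|A|}{g^2}\cdot\frac1{\alpha|A|}=\frac1{\alpha g^2}$.
\end{itemize}
An empty class scores $0$, and the background scores at most $1$. The expected score of the rule is thus at most $(1+2/\alpha+1/\beta)/K$ on average over the secrets, and hence for some choice of them.

The ratio is $O(m^{-1/6})$, so \emph{no rule based on marginals guarantees a constant fraction of the Bayes score}, whatever its running time.

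\end{document}
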